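# Short proofs of the lower bounds in the two-island and isolation-with-migration models

Claude

*Autonomous unpublished manuscript*

## Abstract

Legried and Terhorst (2022) bounded the accuracy with which two nearby migration models can be told apart from $L$ coalescent trees. Their argument combines spectral estimates, perturbation theory for Markov chains, and comparisons of hazard rates. We give a proof that avoids these tools by revealing the migration events to the classifier, which makes the likelihood an explicit product. For two-island models at relative distance $\delta$, this recovers their theorem and improves its bound from order $L\delta$ to the optimal order $L\delta^2$. A one-paragraph coupling recovers their theorem on divergence times. We also show that the range of $\delta$ in that theorem must in general depend on $L$, and give a version that holds for all $L$ and $\delta$.

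## 1 Introduction

Population sizes, migration rates and divergence times affect genetic data through the genealogies of the sampled chromosomes. If two models cannot be distinguished when those genealogies are observed exactly, then no method based on sequences can distinguish them either. This is a common route to lower bounds in demographic inference.

For a single population, J. Kim et al. (2015) obtained such bounds by computing Hellinger distances between distributions of coalescent times, and Johndrow and Palacios (2019) found exact Bayes error rates. Y. Kim et al. (2020) showed that the data requirement can grow exponentially with the number of subpopulations. Continuous migration was treated by Legried and Terhorst (2022), who proved one theorem for the two-island model and one for the isolation-with-migration model. Their two-island proof works with the marginal density of the coalescent time. To control it they use tail bounds for phase-type distributions, Weyl's inequality, a stability theorem of Mitrophanov (2003), and two lemmas on hazard rates. They ask whether the resulting rate, which is weaker than the single-population rate, is an artifact of the method. We know of no other proof of their theorems.

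A separate line of work uses the likelihood of the entire path of a Markov chain. This likelihood is classical (Albert, 1962). It underlies the EM algorithm for phase-type distributions (Asmussen, Nerman, and Olsson, 1996) and the estimation of migration rates from genealogies (Beerli and Felsenstein, 2001). Dupuis et al. (2016) use relative entropy between path distributions to bound sensitivity to parameters. Closest to our argument is that of Hiura and Sasa (2021). They show that when all rates are rescaled together, the Fisher information in a path stopped at a first passage time is its expected number of jumps.

In this paper we apply the path likelihood to the testing problem. The calculation, Lemma 4, is a finite-perturbation form of the ones just cited, and we claim no novelty for the technique. Our contribution is to show that it replaces the earlier argument entirely and gives a stronger result. Sections 2 and 3 fix the notation and the model. Section 4 bounds the expected number of jumps, Section 5 proves both theorems, and Section 6 discusses them. The Appendix contains complements that the two proofs do not use.

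## 2 Notation

We write $n\ge2$ for the number of sampled individuals, $L$ for the number of independent trees, and $a_j=\binom j2$. The operator norm of a matrix $\mathbf A$ is $\|\mathbf A\|$. It bounds the absolute value of every entry and every eigenvalue of $\mathbf A$. Expectation under hypothesis $H_1$ is denoted $\mathbb E_1$.

## 3 The model

In the two-island model (Takahata, 1988; Notohara, 1990), lineages are followed backwards in time. A lineage moves to island $i$ from the other island at rate $m_i$, and each pair of lineages on island $i$ merges at rate $c_i$. We assume $c_1,c_2>0$ and $m_1+m_2>0$. The distribution of the initial locations is arbitrary, but is the same under any two hypotheses being compared.

The lineages and their locations form a finite Markov chain, which is absorbed when one lineage remains. Absorption is possible from every state, so the number $N$ of jumps up to absorption has finite mean. The *history* of the sample is the list of states visited together with the holding times. The *tree* records only the mergers and their times, so it is a function of the history.

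For $n=2$ the tree amounts to the absorption time $T$. The states are then $12,11,22,\mathrm{coal}$, and the rate matrix is

$$
\mathbf Q=\begin{pmatrix}
-(m_1+m_2)&m_1&m_2&0\\
2m_2&-(2m_2+c_1)&0&c_1\\
2m_1&0&-(2m_1+c_2)&c_2\\
0&0&0&0
\end{pmatrix}.
$$

Let $\mathbf Q'$ be its upper left $3\times3$ block. In the order $11,12,22$ this block is tridiagonal with nonnegative off-diagonal entries, so its eigenvalues are real. They are negative because absorption is certain. Following Legried and Terhorst, let $\lambda$ be the smallest of their absolute values, and put $\kappa=\|\mathbf Q\|/\lambda\ge1$. When two models are compared, $\lambda$ and $\kappa$ refer to $H_1$.

**Definition 1.** A two-island model $H_2$ is *$\delta$-close* to $H_1$ if each of $c_1,c_2,m_1,m_2$ under $H_2$ equals its value under $H_1$ times a factor in $(1-\delta,1+\delta)$. The four factors may differ.

The isolation-with-migration model (Hey and Nielsen, 2007) follows the two-island dynamics up to a divergence time $\tau>0$. After $\tau$, locations play no role and every pair merges at rate $c_0>0$. We put $c_{\max}=\max(c_0,c_1,c_2)$.

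## 4 Jump bounds

Finiteness of $\mathbb EN$ is enough to prove the two-island theorem of Legried and Terhorst. The following lemma makes the constant explicit.

**Lemma 2.** *In the two-island model with $n=2$ and any initial distribution, $\mathbb ET\le3/\lambda$ and $\mathbb EN\le3\kappa$.*

*Proof.* We may assume that the chain starts in a fixed transient state $x$. The expected time spent in $y$ is the entry $G_{xy}$ of $\mathbf G=\int_0^\infty e^{t\mathbf Q'}\,\mathrm dt=-(\mathbf Q')^{-1}$. Restarting the chain at its first visit to $y$ shows that $G_{xy}\le G_{yy}$. The three eigenvalues of $\mathbf G$ are at most $1/\lambda$, so

$$
\mathbb ET=\sum_yG_{xy}\le\operatorname{tr}\mathbf G\le3/\lambda .
$$

The jump rate in state $y$ is $|Q_{yy}|\le\|\mathbf Q\|$, and hence $\mathbb EN\le\|\mathbf Q\|\,\mathbb ET\le3\kappa$. □

## 5 Lower bounds

One of two hypotheses $H_1,H_2$ is chosen by a fair coin, and $L$ independent trees are drawn from it. Define $\Upsilon$ by writing the smallest error probability of any classifier as $(1-\Upsilon)/2$. The results to be proved are the following.

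**Theorem A** (Legried and Terhorst, 2022, Theorem 12). *Let $n=2$, and let $H_1,H_2$ be two-island models with $H_2$ $\delta$-close to $H_1$. For sufficiently small $\delta>0$,*

$$
\Upsilon^2\le2L\left[C\delta+\mathcal O(\delta^2)\right],\qquad C=3+\frac{20\kappa\log64}{\lambda^2}. \tag{1}
$$

**Theorem B** (Legried and Terhorst, 2022, Theorem 15). *Let $H_1,H_2$ be isolation-with-migration models that differ only in their divergence times, $\tau$ and $(1+\delta)\tau$. Let $L$ trees on $n$ individuals be observed. For sufficiently small $\delta>0$,*

$$
\Upsilon^2\le2L\left\{1-(1-7\delta)^{n-1}\right\}\le14L(n-1)\delta. \tag{2}
$$

### 5.1 Probability metrics and Bayes error rate

For distributions $P_1,P_2$ with densities $f_1,f_2$, let

$$
d_{TV}(P_1,P_2)=\sup_A|P_1(A)-P_2(A)|,\qquad D(P_1\|P_2)=\int f_1\log\frac{f_1}{f_2}.
$$

A classifier that chooses $H_1$ on the event $A$ errs with probability $\frac12[1-P_1(A)+P_2(A)]$, where $P_i$ is the distribution of the data under $H_i$. Thus $\Upsilon$ is the total variation distance between the two distributions of the $L$ trees.

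We use three textbook facts (Tsybakov, 2009, Section 2.4; Lindvall, 1992):

- Relative entropy adds over independent samples: $D(P_1^{\otimes L}\|P_2^{\otimes L})=L\,D(P_1\|P_2)$.
- Pinsker's inequality states that $d_{TV}^2\le D/2$.
- If $X\sim P_1$ and $Y\sim P_2$ are defined on one probability space, then $d_{TV}(P_1,P_2)\le\mathbb P(X\ne Y)$.

### 5.2 Two-island models

We prove a stronger form of Theorem A.

**Theorem 3.** *Let $n=2$ and $0<\delta<1$, and let $H_2$ be $\delta$-close to $H_1$. Then for every $L$,*

$$
\Upsilon^2\le\frac{3\kappa L\delta^2}{4(1-\delta)}. \tag{3}
$$

For $\delta\le\min\{1/2,\,4/\kappa\}$, the right side of (3) is at most $6L\delta\le2LC\delta$. So (1) holds uniformly in $L$, and without its remainder term. This range of $\delta$ contains the range $\delta<1/(4\kappa)$ used in the original proof.

The theorem holds because each jump of the chain contributes at most about $\delta^2/2$ to the relative entropy.

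**Lemma 4.** *Let $n\ge2$ and $0<\delta<1$, let $H_2$ be $\delta$-close to $H_1$, and let $P_i$ be the distribution of one history under $H_i$. Then*

$$
D(P_1\|P_2)\le\frac{\delta^2}{2(1-\delta)}\,\mathbb E_1N .
$$

*Proof.* Let $q_i(x,y)$ be the rate from $x$ to $y\ne x$ under $H_i$, and let $q_i(x)=\sum_{y\ne x}q_i(x,y)$. Each rate $q_i(x,y)$ is a fixed multiple of one of the four parameters, so $q_2(x,y)=(1+\epsilon_{xy})q_1(x,y)$ with $|\epsilon_{xy}|\le\delta$. A history with states $x_0,\dots,x_N$ and holding times $t_1,\dots,t_N$ has density

$$
f_i=\alpha(x_0)\prod_{k=1}^Nq_i(x_{k-1},x_k)\,e^{-q_i(x_{k-1})t_k},
$$

where $\alpha$ is the initial distribution. Therefore $\log(f_1/f_2)=\sum_{k=1}^NZ_k$, where

$$
Z_k=\left[q_2(x_{k-1})-q_1(x_{k-1})\right]t_k-\log(1+\epsilon_{x_{k-1}x_k}).
$$

Work under $H_1$ and condition on the history through jump $k-1$. If $N\ge k$, then $x=x_{k-1}$ is transient, $t_k$ has mean $1/q_1(x)$, and $x_k=y$ with probability $q_1(x,y)/q_1(x)$. The conditional mean of $Z_k$ is then

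$$
\sum_{y\ne x}\frac{q_1(x,y)}{q_1(x)}\left[\epsilon_{xy}-\log(1+\epsilon_{xy})\right]\le\frac{\delta^2}{2(1-\delta)},
$$

because $\epsilon-\log(1+\epsilon)=\int_0^\epsilon\frac{u}{1+u}\,\mathrm du\le\frac{\epsilon^2}{2(1-\delta)}$ for $|\epsilon|\le\delta$. Summing over $k$ gives

$$
D(P_1\|P_2)=\sum_{k\ge1}\mathbb E_1\!\left[Z_k\mathbf 1_{\{N\ge k\}}\right]\le\frac{\delta^2}{2(1-\delta)}\sum_{k\ge1}P_1(N\ge k)=\frac{\delta^2}{2(1-\delta)}\,\mathbb E_1N .
$$

The sum and expectation may be exchanged because the conditional mean of $|Z_k|$ is at most $\delta-\log(1-\delta)$ and $\mathbb E_1N<\infty$. □

*Proof of Theorem 3.* Every event concerning the trees is an event concerning the histories, so $\Upsilon\le d_{TV}(P_1^{\otimes L},P_2^{\otimes L})$. By Pinsker's inequality and Lemmas 4 and 2,

$$
\Upsilon^2\le\frac L2\,D(P_1\|P_2)\le\frac{L\delta^2}{4(1-\delta)}\,\mathbb E_1N\le\frac{3\kappa L\delta^2}{4(1-\delta)}. \qquad\square
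$$

*Remark.* Only the last inequality uses $n=2$. For general $n$, Proposition 6 in the Appendix gives $\mathbb E_1N\le4n\kappa$, and hence $\Upsilon^2\le\kappa Ln\delta^2/(1-\delta)$.

*Remark.* The exponent of $\delta$ is optimal. Multiplying all four rates by $1+\delta/2$ divides $T$ by $1+\delta/2$, which shifts its mean by an amount of order $\delta$. Since $T$ has finite variance, Chebyshev's inequality shows that the sample mean separates the hypotheses as $L\delta^2\to\infty$.

### 5.3 Isolation-with-migration

In Theorem B the two dynamics differ only during the interval $W=(\tau,(1+\delta)\tau]$. J. Kim et al. (2015, Theorem 1.1) treated the corresponding single-population problem by evaluating a Hellinger integral. Here a coupling suffices.

Let $J$ be the number of lineages at time $\tau$. Its distribution is the same under both hypotheses and does not depend on $\delta$. Put

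$$
B=c_{\max}\,\tau\,\mathbb Ea_J,\qquad\text{so that}\qquad 0<B\le c_{\max}\,\tau\,a_n .
$$

**Theorem 5.** *In the setting of Theorem B, for all $n\ge2$, $L\ge1$ and $\delta>0$,*

$$
\Upsilon\le2LB\delta. \tag{4}
$$

*In particular, (2) holds whenever $\delta\le\min\{1/7,\ 7/(2LB^2)\}$.*

*Proof.* Construct one tree under each hypothesis as follows. Give them the same history up to time $\tau$, and let them evolve independently during $W$. In either process the total merger rate during $W$ is at most $c_{\max}a_J$, so the probability of a merger in $W$ is at most $B\delta$. If neither process has such a merger, then they have the same lineages at time $(1+\delta)\tau$. From then on locations are irrelevant and the dynamics agree, so we give them the same continuation. Otherwise we continue them independently. The two trees differ with probability at most $2B\delta$, and a union bound over $L$ independent copies gives (4).

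For $\delta$ in the stated range,

$$
\Upsilon^2\le4L^2B^2\delta^2\le14L\delta\le2L\left\{1-(1-7\delta)^{n-1}\right\}\le14L(n-1)\delta,
$$

where the last two steps use $u\le1-(1-u)^{n-1}\le(n-1)u$ for $u=7\delta\in[0,1]$. □

*Remark.* Theorem B specifies $L$ before taking $\delta$ small, and our threshold for $\delta$ depends on $L$. This cannot be avoided: Proposition 8 shows that (2) is false if the threshold is required to be independent of $L$. A uniform statement follows from (4) and $\Upsilon\le1$, namely

$$
\Upsilon^2\le2LB\delta\qquad\text{for all }L\text{ and }\delta. \tag{5}
$$

This is the outer bound in (2) with $7(n-1)$ replaced by $B$. By Proposition 7, $B$ also grows at most linearly in $n$.

*Remark.* For $n>2$, Legried and Terhorst describe the coalescent times through hazard rates built from the pairwise chain. The proof of Theorem 5 applies to that description as well. It uses only that the hypotheses agree before $W$, that $j$ lineages merge at rate at most $c_{\max}a_j$ during $W$, and that they merge at rate $c_0a_j$ afterwards.

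## 6 Discussion

The distribution of a coalescent time under migration is complicated because it sums over unobserved migration events. A lower bound does not require this sum, since a classifier that sees those events can do at least as well as one that does not.

Theorem 3 also answers the question of Legried and Terhorst about rates. For a fixed two-island model, detecting a relative change of size $\delta$ requires at least order $\delta^{-2}$ trees, just as for one population. The linear rate in (1) therefore came from the method of proof. For divergence times the linear rate is real: order $\delta^{-1}$ trees are necessary by (4), and they suffice in the example of Proposition 8.

We have not optimized the dependence on the model parameters. When migration is much faster than coalescence, a history contains many events that the tree does not show, and the factor $\kappa$ in (3) may be far from sharp.

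## References

Albert, A. (1962). "Estimating the infinitesimal generator of a continuous time, finite state Markov process". *Annals of Mathematical Statistics* 33, pp. 727–753.

Asmussen, S., O. Nerman, and M. Olsson (1996). "Fitting phase-type distributions via the EM algorithm". *Scandinavian Journal of Statistics* 23, pp. 419–441.

Beerli, P. and J. Felsenstein (2001). "Maximum likelihood estimation of a migration matrix and effective population sizes in $n$ subpopulations by using a coalescent approach". *Proceedings of the National Academy of Sciences* 98, pp. 4563–4568.

Dupuis, P., M. A. Katsoulakis, Y. Pantazis, and P. Plecháč (2016). "Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics". *SIAM/ASA Journal on Uncertainty Quantification* 4, pp. 80–111. arXiv:1503.05136.

Hey, J. and R. Nielsen (2007). "Integration within the Felsenstein equation for improved Markov chain Monte Carlo methods in population genetics". *Proceedings of the National Academy of Sciences* 104, pp. 2785–2790.

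Hiura, K. and S. Sasa (2021). "Kinetic uncertainty relation on first passage time for accumulated current". arXiv:2102.06398.

Johndrow, J. E. and J. A. Palacios (2019). "Exact limits of inference in coalescent models". *Theoretical Population Biology* 125, pp. 75–93.

Kim, J., E. Mossel, M. Z. Rácz, and N. Ross (2015). "Can one hear the shape of a population history?" *Theoretical Population Biology* 100, pp. 26–38.

Kim, Y., F. Koehler, A. Moitra, E. Mossel, and G. Ramnarayan (2020). "How many subpopulations is too many? Exponential lower bounds for inferring population histories". *Journal of Computational Biology* 27, pp. 613–625.

Legried, B. and J. Terhorst (2022). "Rates of convergence in the two-island and isolation-with-migration models". *Theoretical Population Biology*. DOI: 10.1016/j.tpb.2022.08.001.

Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Mitrophanov, A. Yu. (2003). "Stability and exponential convergence of continuous-time Markov chains". *Journal of Applied Probability* 40, pp. 970–979.

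Notohara, M. (1990). "The coalescent and the genealogical process in geographically structured population". *Journal of Mathematical Biology* 29, pp. 59–75.

Takahata, N. (1988). "The coalescent in two partially isolated diffusion populations". *Genetical Research* 52, pp. 213–222.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## 7 Appendix

We prove the three facts quoted in the remarks of Section 5. Write $J_t$ for the number of lineages at time $t$.

**Proposition 6.** *In the two-island model with $n$ individuals, $\mathbb EN\le4n\kappa$.*

*Proof.* The lineages at time $t$ partition the sample into $J_t$ blocks. If $J_t\ge2$, then the cycle $1,2,\dots,n,1$ leaves each block at least once. So at least $J_t$ of the $n$ pairs $(1,2),\dots,(n-1,n),(n,1)$ have not yet coalesced. The ancestry of each pair is a chain with rate matrix $\mathbf Q$, and Lemma 2 gives

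$$
\mathbb E\int_0^\infty J_t\,\mathbf 1_{\{J_t\ge2\}}\,\mathrm dt\le3n/\lambda .
$$

Each lineage migrates at rate at most $\|\mathbf Q\|$, so the expected number of migrations is at most $3n\kappa$. There are also $n-1\le n\kappa$ mergers. □

**Proposition 7.** *In the isolation-with-migration model, with $c=\min(c_1,c_2)$,*

$$
B\le c_{\max}\left[\tau+\frac{3(n-1)}{c}\right].
$$

*Proof.* Among any three lineages, two share an island. Among $j\ge3$ lineages each pair lies in $j-2$ triples, so at least $\binom j3/(j-2)=a_j/3$ pairs share an island. Hence, for every $j\ge1$, the merger rate of $j$ lineages before time $\tau$ is at least $c(a_j-1)/3$. Now $J_t\ge J$ for $t\le\tau$, and there are at most $n-1$ mergers. Therefore $\tau c\,(\mathbb Ea_J-1)/3\le n-1$, which rearranges to the claim. □

**Proposition 8.** *In the setting of Theorem B, take $n=2$, $\tau=c_1=c_2=1$, $c_0=1000$, any migration rates, and $\delta=1/(100L)$. Then $\Upsilon^2>0.9$ for all large $L$, whereas both bounds in (2) equal $0.14$.*

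*Proof.* Let $A$ be the event that at least one of the $L$ coalescent times lies in $W=(1,1+\delta]$. Under $H_2$ the merger rate during $W$ is at most $1$, so $A$ has probability at most $L\delta=0.01$.

Under $H_1$ a pair is still unmerged at time $1$ with probability at least $e^{-1}$. It then merges during $W$ with probability $1-e^{-10/L}$. So the complement of $A$ has probability at most

$$
\exp\left\{-Le^{-1}\left(1-e^{-10/L}\right)\right\},
$$

which tends to $e^{-10/e}<0.03$ as $L\to\infty$. Thus $\Upsilon\ge0.96$ for all large $L$. □
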